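\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\par\noindent\textit{Proof.}\ }{\hfill$\square$\par}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathcal Z_n}
\DeclareMathOperator{\tr}{tr}
\begin{document}

\title{\bf Pearson Model Checks Without Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Pearson, or continuously updated GMM $J$, test of a linear conditional moment restriction with $p$ parameters and $L$ data-dependent cells. The cells need not identify the parameters, and heteroskedasticity is unrestricted. The usual robust critical value then has $L$ degrees of freedom and gives no credit for estimation. We prove that estimation always removes at least $p/3$ degrees of freedom from the mean of the limiting null distribution, and we give an explicit valid critical value with a reduction of the same order. Conversely, when there are many cells, no fixed critical value can remove more than $(p+1)/2$. If the cells form strata of at least $m$ cells with a common degree of endogeneity, the guaranteed reduction is at least $(1-1/m)p/2$, and it is at least $p/2$ when $m\ge p$. In that case Fisher's rule of one degree of freedom per parameter is replaced by a sharp rule of one half. The proof combines the Borsuk--Ulam theorem with Gaussian comparison inequalities.
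\end{abstract}

\section{Introduction}

A chi-square test with $L$ moment restrictions and $p$ estimated parameters is referred to $L-p$ degrees of freedom. This rule, due to Fisher (1924) and extended to GMM by Hansen (1982), presumes that the restrictions identify the parameters. We ask how much of the subtraction survives when they may not.

The question is central to the Pearson test of Delgado and Raiola (2026). Building on Pollard (1979), they check a conditional moment restriction by summing residuals within the cells of a data-dependent partition. Their limit theory requires the Jacobian of the cell moments to have rank $p$. This condition fails for several natural partitions in their simulations, because grouping can destroy identification. It is most demanding in their instrumental-variable (IV) extension, where the cell indicators must be relevant for every combination of the regressors.

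Without identification, the continuously updated statistic of Hansen, Heaton, and Yaron (1996) is asymptotically bounded by $\chi^2_L$ (Stock and Wright 2000). This projection bound is still the standard safe choice; see, for example, Moreira, Newey, and Sharifvaghefi (2026). In linear models with homoskedastic errors, Guggenberger et al.\ (2012) prove that the full subtraction is valid. Lee (2015) shows that it can fail for a general covariance matrix, and Lane and Windmeijer (2025) document large distortions of the two-step $J$-test under heteroskedasticity. Andrews (2017) and Guggenberger, Kleibergen, and Mavroeidis (2024) handle heteroskedasticity by two-step and model-selection procedures. Andrews and Mikusheva (2016) treat a minimum distance statistic as the distance from a Gaussian vector to a manifold, and bound it using the curvature of the manifold. We adopt their viewpoint. Their bound tends to $\chi^2_L$ as curvature grows, however, and curvature is unbounded in our problem. We know of no earlier fixed critical value that improves on projection by an amount growing with $p$ under unrestricted heteroskedasticity.

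Our main result provides one. With cell instruments, each parameter removes at least a third of a degree of freedom, whatever the strength of identification. The guarantee rises toward one half when groups of cells share their degree of endogeneity. We also construct designs in which only $(p+1)/2$ degrees of freedom are removed. The worst-case reduction is therefore of exact order $p$, and for large groups it is $p/2$ up to an additive constant. The cells need not converge or belong to a Vapnik--Chervonenkis class.

Section 2 defines the statistic, and Section 3 reduces its null distribution to a geometric problem. Section 4 bounds the degrees of freedom removed from below, and Section 5 bounds them from above. Section 6 gives a weaker result for instruments other than cell indicators. The proofs are collected in Appendix A.

\section{The Test Statistic}

We observe $(Y_i,X_i,Z_i)$, $i=1,\ldots,n$, where $X_i\in\R^p$ may be endogenous and $Z_i$ is a vector of instruments. Let $U_i(\theta)=Y_i-X_i'\theta$. The hypothesis of interest is
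\[
H_0:\quad \E\{U_i(\theta_0)\mid Z_i\}=0\quad\text{for some }\theta_0\in\R^p .
\]
Given a partition of the instrument space into $L>p$ cells $\hat\Gamma_1,\ldots,\hat\Gamma_L$, the Pearson statistic is
\[
\hat J=\inf_{\theta\in\R^p}\ \sum_{\ell=1}^L
\frac{\{\sum_i U_i(\theta)1_{\hat\Gamma_\ell}(Z_i)\}^2}{\sum_i U_i^2(\theta)1_{\hat\Gamma_\ell}(Z_i)} .
\]
This is the criterion of Delgado and Raiola (2026) with the cell variances evaluated at $\theta$. They evaluate the variances at a consistent preliminary estimator, which need not exist here. If the model has further regressors $X_{1i}$ and we replace $Y_i$ by $Y_i-X_{1i}'\beta_0$, then $\hat J$ is the subvector Anderson--Rubin statistic for $\beta=\beta_0$. Our results therefore also apply to that test.

Write $U_i=U_i(\theta_0)$ and $\xi_i=(U_i,X_i')'$. Let $h_i\in\R^L$ have entries $n_\ell^{-1/2}1_{\hat\Gamma_\ell}(Z_i)$, where $n_\ell$ is the cell count. For $b=(\sigma,-t')'\in\R^{1+p}$, put
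\[
\hat g(b)=\sum_i(\xi_i'b)h_i,\qquad \hat\Sigma(b)=\sum_i(\xi_i'b)^2h_ih_i' .
\]
When $\hat\Sigma(b)$ is nonsingular for all $b\ne0$, homogeneity and continuity give
\begin{equation}\label{J}
\hat J=\min_{\|b\|=1}\hat g(b)'\hat\Sigma(b)^{-1}\hat g(b).
\end{equation}

\section{Data-Dependent Partitions}

The distribution of the data may change with $n$, while $L$ and $p$ are fixed. Let $\Z$ be a $\sigma$-field that determines the instruments and the partition.

\begin{description}
\item[A1]
(i) Given $\Z$, the $\xi_i$ are independent and $\E(U_i\mid\Z)=0$.

(ii) For some $\kappa>0$, with probability tending to one, the eigenvalues of $\E\{\hat\Sigma(b)\mid\Z\}$ lie in $[\kappa,1/\kappa]$ for all unit vectors $b$.

(iii) $\sum_i\|h_i\|^4\,\E(\|\xi_i\|^4\mid\Z)\to_P0$.
\end{description}

Under $H_0$ and random sampling, A1(i) allows any partition built from the instruments, an independent sample, or external randomization. It covers $K$-means cells that have no limit. It does not cover cells fitted to the responses or endogenous regressors of the tested sample. Conditions (ii) and (iii) hold if the cell counts diverge, the within-cell second-moment matrices of $\xi_i$ are uniformly nonsingular, and the within-cell fourth moments are bounded. Nothing is assumed about the rank of the cell means of $X_i$.

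The degree of endogeneity in cell $\ell$ is measured by
\[
c_{n\ell}=\frac{\sum_i\E(X_iU_i\mid\Z)1_{\hat\Gamma_\ell}(Z_i)}{\sum_i\E(U_i^2\mid\Z)1_{\hat\Gamma_\ell}(Z_i)}\in\R^p .
\]
\begin{description}
\item[A2($m$)] The cells can be grouped into strata of at least $m$ cells, within which the vectors $c_{n\ell}$ differ by $o_P(1)$.
\end{description}
Assumption A2(1) always holds. Larger values of $m$ arise, for instance, when cells are judges and the error covariance matrix varies only across courts.

We now define the limiting problem. For symmetric $L\times L$ matrices $C=(C_1,\ldots,C_p)$ and an $L\times p$ matrix $D$, let $C(t)=\sum_jt_jC_j$ and
\[
V(C,D)=\bigl\{x\in\R^L:\ \{\sigma I-C(t)\}x=Dt\ \text{ for some }(\sigma,t)\ne0\bigr\}.
\]
This closed set contains the origin. With $e\sim\mathcal N(0,I_L)$, let
\[
J(C,D)=\min_{x\in V(C,D)}\|e-x\|^2 .
\]
When the $C_j$ are diagonal, write $c_\ell\in\R^p$ for the vector of their $\ell$th diagonal entries and $d_\ell'$ for the $\ell$th row of $D$. The equations defining $V$ become
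\begin{equation}\label{cell}
(\sigma-c_\ell't)x_\ell=d_\ell't,\qquad \ell=1,\ldots,L .
\end{equation}
Let $\mathcal D_m$ be the class of such pairs $(C,D)$ in which $c_\ell$ is constant on strata of at least $m$ cells.

\begin{theorem}\label{t1}
Under A1 and A2($m$), for every bounded, continuous, nondecreasing $f$,
\[
\limsup_n\E f(\hat J)\le\sup_{(C,D)\in\mathcal D_m}\E f\{J(C,D)\}.
\]
For arbitrary $\Z$-measurable $h_i\in\R^L$ satisfying A1, the statistic \eqref{J} obeys the same bound with the supremum over all symmetric $C$ and all $D$.
\end{theorem}

\begin{remark}
If all the $c_\ell$ are equal, $V$ contains a subspace of dimension $p$, so $J$ is bounded by a $\chi^2_{L-p}$ variable. This covers exogenous regressors and the homoskedastic case of Guggenberger et al.\ (2012). Any loss of degrees of freedom comes from variation in endogeneity across cells.
\end{remark}

\section{Degrees of Freedom}

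Let $(\gamma,p^*)$ be either of the pairs
\begin{equation}\label{pairs}
\Bigl(\frac13,\ p\Bigr)\qquad\text{or}\qquad\Bigl(\frac12,\ p-\Bigl\lfloor\frac{p-1}{m}\Bigr\rfloor\Bigr).
\end{equation}
The first does not involve $m$. For the second, $\gamma p^*\ge(1-1/m)p/2$, and $\gamma p^*=p/2$ if $m\ge p$.

Let $a_k$ and $f_k$ be the mean and density of the $\chi_k$ distribution, so that $k-1\le a_k^2\le k$. Fix $\alpha\le0.3$, which ensures that $\chi^2_{L,1-\alpha}\ge L$. For $p^*\ge2$, define
\[
\rho^2=\gamma a_{p^*-1}^2,\qquad \mu=\frac{\rho^2}{\sqrt L},\qquad r_0=(\chi^2_{L,1-\alpha})^{1/2},\qquad \eta=\frac{f_L(r_0)}{\alpha},
\]
and
\begin{equation}\label{cv}
r_1=r_0+\frac{\eta\rho^2r_0^2}{2(L-1)(r_0-\mu)^2},\qquad
q_\alpha=\min\{r_0^2,\ r_1^2-2r_1\mu+\rho^2\}.
\end{equation}

\begin{theorem}\label{t2}
Let $(\gamma,p^*)$ be either pair in \eqref{pairs}, and assume A1 and A2($m$).

(a) $\E J(C,D)\le L-\gamma p^*$ for all $(C,D)\in\mathcal D_m$. Hence every weak limit point of $\hat J$ has mean at most $L-\gamma p^*$.

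(b) If $p^*\ge2$, then $\limsup_nP(\hat J>q_\alpha)\le\alpha$. For a constant $K_\alpha$ depending only on $\alpha$,
\[
q_\alpha\le\chi^2_{L,1-\alpha}-\gamma(p^*-2)\bigl(1-K_\alpha L^{-1/2}\bigr).
\]
\end{theorem}

The theorem holds along every sequence of distributions satisfying the assumptions, so size is controlled uniformly in the strength of identification. For $L=100$, $p=50$ and $\alpha=0.05$, the first pair gives $q_\alpha\approx110.5$, whereas projection uses 124.3.

The factor one half has a geometric explanation. Follow $V$ from the origin in the directions $t$ and $-t$ until reaching the sphere of radius $\rho$. By \eqref{cell}, the two endpoints have opposite signs in every coordinate. They are therefore at least $\sqrt2\rho$ apart, compared with $2\rho$ when $V$ is a subspace. Their difference is an odd function of $t$. If it were continuous, the Borsuk--Ulam theorem would force it to meet every subspace of codimension $p-1$. An inequality of Gordon (1988) would then show that the slice of $V$ has Gaussian width at least about $\rho\sqrt{p/2}$, which corresponds to $p/2$ degrees of freedom. The principle that odd images of spheres are large is familiar from waist inequalities (Gromov 2003; Vershynin 2006).

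The endpoints are not continuous, however. They jump when both $\sigma-c_\ell't$ and $d_\ell't$ vanish, as in the ``hard case'' of Mor\'e and Sorensen (1983). We repair this in two ways, which give the two pairs in \eqref{pairs}. The first also tracks the absolute values $|x_\ell|$, which do not jump. The second spends a few of the Borsuk--Ulam equations on avoiding the jumps.

With one overidentifying restriction, a different argument gives the factor one half without strata. It yields a chi-bar-square bound (Kud\^o 1963) that is useful for small $L$.

\begin{theorem}\label{t3}
If A1 holds and $L=p+1$, then for every $q>0$,
\[
\limsup_nP(\hat J>q)\le2^{-L}\sum_{j=1}^L\binom LjP(\chi_j^2>q)+\tfrac12P(\chi^2_1>q).
\]
\end{theorem}

For $L=6$ and $p=5$, this gives a 5 percent critical value of 8.5, whereas projection uses 12.6.

\section{Least Favorable Designs}

Let $q^*_\alpha(L,p,m)$ be the infimum of the values $q$ such that $\limsup_nP(\hat J>q)\le\alpha$ whenever A1 and A2($m$) hold. The largest reduction from the projection critical value that is always safe is
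\[
\Delta_L=\chi^2_{L,1-\alpha}-q^*_\alpha(L,p,m).
\]
Fisher's rule corresponds to $\Delta_L\to p$ as $L\to\infty$, and projection to $\Delta_L=0$.

\begin{theorem}\label{t4}
For fixed $p$, $m$ and $\alpha\le0.3$, and either pair in \eqref{pairs},
\[
\gamma(p^*-2)\le\liminf_{L\to\infty}\Delta_L\le\limsup_{L\to\infty}\Delta_L\le\frac{p+1}2 .
\]
In particular, if $m\ge p$, both limits lie between $(p-2)/2$ and $(p+1)/2$.
\end{theorem}

The upper bound comes from designs in which the vectors $c_\ell$ of $p+1$ cells are the vertices of a simplex. Changing $\theta$ can then move each of these cell moments in only one direction. Many further cells, which carry almost no information near $\theta_0$, make all other parameter values costly. The relevant part of $V$ lies near a $(p+1)$-dimensional orthant, which absorbs half a degree of freedom per coordinate. These designs have many cells and nearly singular error covariance matrices. They describe the worst case and are not meant to be typical.

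\section{General Instruments}

Disjoint cells make the matrices $C_j$ diagonal. For other instruments they are only symmetric, and we can prove less.

\begin{theorem}\label{t5}
If $p\ge3$, then $\E J(C,D)\le L-\sqrt{p-2}/8$ for all symmetric $C$ and all $D$. Hence, under A1 with arbitrary instruments, every weak limit point of the statistic \eqref{J} has mean at most $L-\sqrt{p-2}/8$.
\end{theorem}

The result is qualitative. It shows that the reduction grows without bound with $p$ for every heteroskedastic linear IV model satisfying A1. We do not claim that the rate is sharp.

\section{Conclusions}

A fixed fraction of Fisher's subtraction survives any failure of identification and any pattern of heteroskedasticity in the Pearson test of a linear conditional moment restriction. With many cells and parameters, the guaranteed fraction lies between one third and one half, and it tends to one half as the strata grow. The resulting critical values need no pretest or tuning parameter, although they are conservative when identification is strong. We conjecture that one half is also the right constant without strata, but have not proved this. Whether the reduction is linear in $p$ for general instruments also remains open.

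\section*{References}
\begingroup\small\parindent0pt\parskip3pt

Andrews, D. W. K. (2017), ``Identification-Robust Subvector Inference,'' Cowles Foundation Discussion Paper, Yale University.

Andrews, I. and Mikusheva, A. (2016), ``A Geometric Approach to Nonlinear Econometric Models,'' \textit{Econometrica}, 84, 1249--1264.

Delgado, M. A. and Raiola, A. (2026), ``Regression Model Checks Using Data-Dependent Partitions,'' arXiv:2611.36087.

Fisher, R. A. (1924), ``The Conditions Under Which $\chi^2$ Measures the Discrepancy Between Observation and Hypothesis,'' \textit{Journal of the Royal Statistical Society}, 87, 442--450.

Gordon, Y. (1988), ``On Milman's Inequality and Random Subspaces Which Escape Through a Mesh in $\R^n$,'' in \textit{Geometric Aspects of Functional Analysis}, Lecture Notes in Mathematics 1317, 84--106.

Gromov, M. (2003), ``Isoperimetry of Waists and Concentration of Maps,'' \textit{Geometric and Functional Analysis}, 13, 178--215.

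Guggenberger, P., Kleibergen, F., and Mavroeidis, S. (2024), ``A Powerful Subvector Anderson--Rubin Test in Linear Instrumental Variables Regression With Conditional Heteroskedasticity,'' \textit{Econometric Theory}, 40; arXiv:2103.11371.

Guggenberger, P., Kleibergen, F., Mavroeidis, S., and Chen, L. (2012), ``On the Asymptotic Sizes of Subset Anderson--Rubin and Lagrange Multiplier Tests in Linear Instrumental Variables Regression,'' \textit{Econometrica}, 80, 2649--2666.

Hansen, L. P. (1982), ``Large Sample Properties of Generalized Method of Moments Estimators,'' \textit{Econometrica}, 50, 1029--1054.

Hansen, L. P., Heaton, J., and Yaron, A. (1996), ``Finite-Sample Properties of Some Alternative GMM Estimators,'' \textit{Journal of Business \& Economic Statistics}, 14, 262--280.

Kleibergen, F. (2005), ``Testing Parameters in GMM Without Assuming That They Are Identified,'' \textit{Econometrica}, 73, 1103--1123.

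Kud\^o, A. (1963), ``A Multivariate Analogue of the One-Sided Test,'' \textit{Biometrika}, 50, 403--418.

Lane, S. and Windmeijer, F. (2025), ``Overidentification Testing With Weak Instruments and Heteroskedasticity,'' arXiv:2509.21096.

Ledoux, M. (2001), \textit{The Concentration of Measure Phenomenon}, Providence: American Mathematical Society.

Lee, J. H. (2015), ``Asymptotic Sizes of Subset Anderson--Rubin Tests With Weakly Identified Nuisance Parameters and General Covariance Structure,'' manuscript, MIT.

Mor\'e, J. J. and Sorensen, D. C. (1983), ``Computing a Trust Region Step,'' \textit{SIAM Journal on Scientific and Statistical Computing}, 4, 553--572.

Moreira, M. J., Newey, W. K., and Sharifvaghefi, M. (2026), ``An Algebraic Approach to Continuously Updating GMM: Estimation and Inference,'' arXiv:2609.36445.

Mueller, C. E. and Weissler, F. B. (1982), ``Hypercontractivity for the Heat Semigroup for Ultraspherical Polynomials and on the $n$-Sphere,'' \textit{Journal of Functional Analysis}, 48, 252--283.

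Pollard, D. (1979), ``General Chi-Square Goodness-of-Fit Tests With Data-Dependent Cells,'' \textit{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 50, 317--331.

Stock, J. H. and Wright, J. H. (2000), ``GMM With Weak Identification,'' \textit{Econometrica}, 68, 1055--1096.

Vershynin, R. (2006), ``Isoperimetry of Waists and Local Versus Global Asymptotic Convex Geometries,'' \textit{Duke Mathematical Journal}, 131, 1--16.

\endgroup

\bigskip
\setcounter{section}{0}\renewcommand{\thesection}{A.\arabic{section}}
\setcounter{equation}{0}\renewcommand{\theequation}{A.\arabic{equation}}
\begin{center}{\large\bf APPENDIX A: PROOFS}\end{center}

The Gaussian width of a bounded set $S$ is $w(S)=\E\sup_{x\in S}g'x$, with $g$ standard normal. We write $|x|$ for the vector of absolute values, and $u_+=\max(u,0)$. The following standard results are used.

\begin{description}
\item[F1] (Borsuk--Ulam.) A continuous odd map from the unit sphere of $\R^p$ to $\R^{p-1}$ has a zero.
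\item[F2] (Sudakov--Fernique.) If $\phi$ is 1-Lipschitz on $S$, then $w\{\phi(S)\}\le w(S)$.
\item[F3] (Gordon 1988, Corollary 1.2.) If $T$ is a nonempty closed subset of the unit sphere of $\R^N$ and $B$ is a $k\times N$ standard normal matrix, then $\E\min_{z\in T}\|Bz\|\ge a_k-w(T)$.
\item[F4] If $u$ is uniform on the unit sphere of $\R^L$, $L\ge3$, and $H$ is $\rho$-Lipschitz, then $\E\exp[s\{H(u)-\E H(u)\}]\le\exp[s^2\rho^2/\{2(L-1)\}]$ for all real $s$. This is the logarithmic Sobolev inequality of Mueller and Weissler (1982) combined with Herbst's argument (Ledoux 2001, chap.~5).
\item[F5] (Gaussian isoperimetry; Ledoux 2001, chap.~2.) If $F$ is closed and $P(e\in F)\ge1/2$, then $P\{\operatorname{dist}^2(e,F)>q\}\le P(\chi_1^2>q)/2$.
\end{description}

\begin{lemma}\label{l1}
If $D_j\to D$, then $J(C,D)\le\liminf_jJ(C,D_j)$ for every $e$. Consequently, an upper bound on $\E J(C,D)$ or $P\{J(C,D)>q\}$ that holds for a dense set of $D$ holds for all $D$.
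\end{lemma}
\begin{proof}
The nearest points $x_j\in V(C,D_j)$ satisfy $\|e-x_j\|\le\|e\|$, and their parameters $(\sigma_j,t_j)$ can be taken of unit norm. Every limit point of $x_j$ thus lies in $V(C,D)$. The second claim follows from Fatou's lemma.
\end{proof}

\begin{lemma}\label{l2}
Let $\phi:S\to\R^N$ be 1-Lipschitz on a bounded set $S$, let $K$ be the closed convex hull of $\phi(S)$, and let $\delta>0$. Suppose that for every $k\times N$ matrix $B$ there is a $z\in K-K$ with $Bz=0$ and $\|z\|\ge\delta$. Then $w(S)\ge\delta a_k/2$.
\end{lemma}
\begin{proof}
The set $K-K$ is convex and contains 0. Hence $T=\{z:\|z\|=1,\ \delta z\in K-K\}$ meets the kernel of every $B$. By F3 and F2,
$\delta a_k\le\delta w(T)\le w(K-K)=2w\{\phi(S)\}\le2w(S)$.
\end{proof}

\section{Proof of Theorem 1}

There are $\delta_n\downarrow0$ such that, with probability tending to one, A1(ii) holds and the quantities in A1(iii) and A2($m$) are at most $\delta_n$. Since $f$ is bounded, it suffices to treat an arbitrary nonrandom sequence of instruments and conditional laws with these properties. We may also pass to subsequences.

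Let $\hat G=\sum_ih_i\xi_i'$, with columns numbered $0,\ldots,p$. Along a subsequence, the strata are fixed, the covariance matrix of $\hat G$ converges, and
\[
\sum_i\E(\xi_{ij}\xi_{ik})h_ih_i'\to\Sigma_{jk},\qquad j,k=0,\ldots,p.
\]
Each $\Sigma_{jk}$ is symmetric. Premultiplying $h_i$ by $\Sigma_{00}^{-1/2}$ does not change $\hat J$, so we take $\Sigma_{00}=I$. Put $C_j=\Sigma_{j0}$. For cell instruments these matrices are diagonal and $c_\ell=\lim c_{n\ell}$.

By A1(iii) and Chebyshev's inequality, $\hat\Sigma(b)\to_P\Sigma(b)=\sum_{j,k}b_jb_k\Sigma_{jk}$ uniformly on the unit sphere, where the limit is uniformly positive definite. By Lyapunov's theorem, $\hat G-\E\hat G$ has a centered Gaussian limit. Call its column 0 $e$. Since $\E U_i=0$, column $j$ has covariance $C_j$ with $e$. As in Kleibergen (2005), we write it as $C_je+\zeta_j$, with $(\zeta_1,\ldots,\zeta_p)$ independent of $e$.

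By Skorokhod's theorem, take these convergences to be almost sure. Let $D_n$ have columns $\E\hat G_j+\zeta_j$. It may be unbounded in $n$, but it is independent of $e$. With $A=\sigma I-C(t)$,
\[
\hat g(b)=Ae-D_nt+o(1)\quad\text{uniformly in }\|b\|=1.
\]
The block matrix with rows $(I,A)$ and $(A,\Sigma(b))$ is a limit of second-moment matrices. Hence $\Sigma(b)\succeq A^2$, so that $\|\Sigma(b)^{-1/2}A\|\le1$.

Let $x$ be the point of $V(C,D_n)$ nearest to $e$, and let $b$ be a corresponding unit vector. Then $Ae-D_nt=A(e-x)$ and $\|e-x\|\le\|e\|$. Therefore
\[
\hat J^{1/2}\le J(C,D_n)^{1/2}+o(1)\quad\text{a.s.}
\]
The function $s\mapsto f(s^2)$ is bounded, nondecreasing and uniformly continuous on $[0,\infty)$. Taking expectations and conditioning on $D_n$ completes the proof. \hfill$\blacksquare$

\section{Proof of Theorem 2}

Subtracting a multiple of $I$ from each $C_j$ only shifts $\sigma$. We may thus assume $\sum_\ell c_\ell=0$. By Lemma~\ref{l1}, we may also assume that any $p$ rows of $D$ are linearly independent. For $t\ne0$, at most $p-1$ of the numbers $d_\ell't$ then vanish. With $k=\lfloor(p-1)/m\rfloor$, the model has the following property, which is all that Steps 1--3 use.

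\begin{description}
\item[P($k$)] $\sum_\ell c_\ell=0$ and $D$ has rank $p$. For every $t$, there are at most $k$ strata in all of whose cells $c_\ell't\ne0$ and $d_\ell't=0$.
\end{description}

Let $V_+\subset V$ be the set of solutions of \eqref{cell} with $\sigma>0$, or equivalently with $\sigma=1$. For $\rho>0$, let $S_\rho=\{x\in V_+:\|x\|=\rho\}$. We first prove that, if $p^*\ge2$,
\begin{equation}\label{width}
w(S_\rho)\ge\rho\sqrt\gamma\,a_{p^*-1}.
\end{equation}

\paragraph{Step 1: Antipodal pairs.}
For $\epsilon\in(0,1)$ and a unit vector $t$, let $\sigma_\epsilon(t)$ be the unique $\sigma>\max_\ell c_\ell't$ with
\[
\sum_\ell\frac{(d_\ell't)^2+\epsilon^2}{(\sigma-c_\ell't)^2}=\rho^2 .
\]
The left side decreases strictly from $\infty$ to 0. Hence $\sigma_\epsilon$ is well defined, continuous in $t$, and bounded uniformly in $(t,\epsilon)$. Put
\[
x^\epsilon_\ell(t)=\frac{d_\ell't}{\sigma_\epsilon(t)-c_\ell't},\qquad
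y^\epsilon_\ell(t)=\frac{\{(d_\ell't)^2+\epsilon^2\}^{1/2}}{\sigma_\epsilon(t)-c_\ell't}.
\]

Let $t_\epsilon$ be any unit vectors. Along a sequence $\epsilon\to0$, we have $t_\epsilon\to t$, and $(\sigma_\epsilon,x^\epsilon,y^\epsilon)$ converges to $(\sigma,x,y)$ at $t_\epsilon$ and to $(\tilde\sigma,\tilde x,\tilde y)$ at $-t_\epsilon$. The limits satisfy $|x|\le y$, $|\tilde x|\le\tilde y$, $\|y\|=\|\tilde y\|=\rho$, and
\begin{equation}\label{lim}
\begin{aligned}
(\sigma-c_\ell't)x_\ell&=d_\ell't, &\qquad (\sigma-c_\ell't)y_\ell&=|d_\ell't|,\\
(\tilde\sigma+c_\ell't)\tilde x_\ell&=-d_\ell't, & (\tilde\sigma+c_\ell't)\tilde y_\ell&=|d_\ell't|,
\end{aligned}
\end{equation}
where the factors in parentheses are nonnegative. Since $\sum_\ell c_\ell=0$, we have $\sigma\ge0$. If $\sigma=0$, then every $c_\ell't$ is zero and $Dt=0$, contrary to P($k$). Thus $\sigma>0$, and likewise $\tilde\sigma>0$. Each cell is then of one of two types.

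\begin{description}
\item[(I)] $d_\ell't\ne0$. Then $|x_\ell|=y_\ell$, $|\tilde x_\ell|=\tilde y_\ell$, and $x_\ell\tilde x_\ell<0$.
\item[(II)] $d_\ell't=0$. Then $y_\ell\tilde y_\ell=0$, because the two factors in \eqref{lim} sum to $\sigma+\tilde\sigma>0$.
\end{description}

Let $v_\ell=x_\ell$ in cells of type (I), and $v_\ell=\pm y_\ell$, with arbitrary signs, in cells of type (II). By \eqref{lim}, each such $v$ lies in $S_\rho$, and $|v|=y$. Since $|x|\le y$, the vector $x$ is a convex combination of these $v$. Therefore $(x,y)$, and likewise $(\tilde x,\tilde y)$, belongs to the convex hull of $\{(v,|v|):v\in S_\rho\}$.

\paragraph{Step 2: The pair $(1/3,p)$.}
The map $\phi(v)=(v,\sqrt2\,|v|)/\sqrt3$ is 1-Lipschitz. Let $B$ be any $(p-1)\times2L$ matrix. The function
\[
z^\epsilon(t)=\bigl(x^\epsilon(t)-x^\epsilon(-t),\ \sqrt2\{y^\epsilon(t)-y^\epsilon(-t)\}\bigr)/\sqrt3
\]
is continuous and odd. By F1, choose $t_\epsilon$ with $Bz^\epsilon(t_\epsilon)=0$. By Step 1, the limit $z$ satisfies $Bz=0$ and lies in the set $K-K$ of Lemma~\ref{l2}. A cell of type (I) contributes
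\[
\tfrac13(y_\ell+\tilde y_\ell)^2+\tfrac23(y_\ell-\tilde y_\ell)^2\ge\tfrac23(y_\ell^2+\tilde y_\ell^2)
\]
to $\|z\|^2$. A cell of type (II) contributes at least $\frac23(y_\ell-\tilde y_\ell)^2=\frac23(y_\ell^2+\tilde y_\ell^2)$. Hence $\|z\|^2\ge4\rho^2/3$, and Lemma~\ref{l2} gives \eqref{width}.

\paragraph{Step 3: The pair $(1/2,p-k)$.}
Number the strata $s=1,2,\ldots$, and let $\nu_s=(1,s,\ldots,s^{k-1})'$. Any $k$ or fewer of these vectors are linearly independent. Let $M_s^\epsilon(t)\ge0$ be the sum of $y_\ell^\epsilon(t)^2-x_\ell^\epsilon(t)^2$ over stratum $s$. Given a $(p-k-1)\times L$ matrix $B$, use F1 to choose $t_\epsilon$ solving the $p-1$ odd equations
\[
B\{x^\epsilon(t)-x^\epsilon(-t)\}=0,\qquad \sum_s\{M_s^\epsilon(t)-M_s^\epsilon(-t)\}\nu_s=0 .
\]
The second group is empty if $k=0$. In the limit, $B(x-\tilde x)=0$ and $\sum_s(M_s-\tilde M_s)\nu_s=0$.

Suppose that $M_s>0$. Some cell of the stratum has $|x_\ell|<y_\ell$, which by \eqref{lim} requires $c_\ell't=\sigma$. All cells of the stratum then have $c_\ell't=\sigma>0$, $d_\ell't=0$ and $\tilde y_\ell=0$. In particular, $\tilde M_s=0$. The symmetric statement holds if $\tilde M_s>0$.

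By P($k$), at most $k$ of the coefficients $M_s-\tilde M_s$ are nonzero, so all of them vanish. Since $M_s\tilde M_s=0$, it follows that $M_s=\tilde M_s=0$ for every $s$. Thus $x$ and $\tilde x$ belong to $S_\rho$. By (I) and (II), $x'\tilde x\le0$, so $\|x-\tilde x\|^2\ge2\rho^2$. Lemma~\ref{l2}, with $\phi$ the identity, gives \eqref{width}.

\paragraph{Step 4: The mean.}
Let $G=\sup_{x\in V_+}(2e'x-\|x\|^2)$, so that $J\le\|e\|^2-G$. If $p^*\ge2$, taking $\rho=\sqrt\gamma\,a_{p^*-1}$ in \eqref{width} gives
\[
\E G\ge2w(S_\rho)-\rho^2\ge\gamma a_{p^*-1}^2\ge\gamma(p^*-2).
\]
Now let $p^*\ge1$, and form the product of $j\ge2$ copies of the model, each with its own cells and parameters. It has $jp$ parameters. It satisfies P($jk$), because copies whose parameter is zero have $c_\ell't=0$. Its set $V_+$ is the Cartesian product of those of the copies, so its $G$ is the sum of theirs. The last display, applied to the product, yields $j\,\E G\ge\gamma(jp^*-2)$. Letting $j\to\infty$ gives $\E J\le L-\gamma p^*$. The claim about limit points follows from Theorem~\ref{t1} with $f(s)=\min(s,N)$ and $N\to\infty$.

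\paragraph{Step 5: The critical value.}
Take $\rho$, $\mu$, $r_0$ and $\eta$ as in Section 4. Since $\rho^2\le(L-2)/2$, we have $2\mu<\sqrt L\le r_0$. Write $e=Ru$, where $R\sim\chi_L$ is independent of the uniform direction $u$. The function $H=\sup_{x\in S_\rho}u'x$ is $\rho$-Lipschitz in $u$. By \eqref{width}, $\E H=w(S_\rho)/a_L\ge\mu$. Also,
\[
J\le R^2-2RH+\rho^2 .
\]
For $r\ge r_0$, put $q(r)=r^2-2r\mu+\rho^2>\rho^2$. If $J>q(r)$, then
\[
R>\psi(H),\qquad\text{where }\ \psi(h)=h+\{h^2+q(r)-\rho^2\}^{1/2}.
\]
The function $\psi$ is convex, with $\psi(\mu)=r$ and $0<\psi'(\mu)=r/(r-\mu)\le r_0/(r_0-\mu)$. Hence $\psi(H)\ge r+\psi'(\mu)(H-\E H)$.

The survival function of $R$ is log-concave, so $P(R>s)\le\alpha e^{-\eta(s-r_0)}$ for all real $s$. Conditioning on $u$ and using F4,
\[
P\{J>q(r)\}\le\alpha\exp\Bigl\{-\eta(r-r_0)+\frac{\eta^2\rho^2r_0^2}{2(L-1)(r_0-\mu)^2}\Bigr\}.
\]
The right side is continuous in $r$ and equals $\alpha$ at $r_1>r_0$, and $q(r)$ is strictly increasing. Theorem~\ref{t1} therefore gives $\limsup_nP\{\hat J>q(r_1)\}\le\alpha$. The same holds at $r_0^2$, because $J\le\|e\|^2$.

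Finally, the $\chi_L$ densities are uniformly bounded, so $\eta$ is bounded in terms of $\alpha$ alone. Also, $r_0^2\le L/\alpha$ and $r_1-r_0\le2\eta\rho^2/(L-1)\le\eta$. Thus $r_1^2-r_0^2\le K_\alpha\rho^2/\sqrt L$. As $r_1\mu\ge\rho^2$,
\[
q(r_1)\le r_0^2-\rho^2(1-K_\alpha L^{-1/2}).
\]
If $\sqrt L\ge K_\alpha$, the stated bound follows from $\rho^2\ge\gamma(p^*-2)$. Otherwise it follows from $q_\alpha\le r_0^2$. \hfill$\blacksquare$

\section{Proof of Theorem 3}

Let $F(x)$ be the determinant of the $L\times L$ matrix whose $\ell$th row is $(x_\ell,\ x_\ell c_\ell'+d_\ell')$. By \eqref{cell}, $V=\{F=0\}$. The function $F$ is affine in each coordinate, and $F(0)=0$.

Changing the sign of $F$ if necessary, assume that $P\{F(e)\le0\}\ge1/2$. By the intermediate value theorem, $J$ is the larger of the squared distances from $e$ to $\{F\le0\}$ and to $\{F\ge0\}$. By F5, the first exceeds $q$ with probability at most $P(\chi_1^2>q)/2$.

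For the second, construct a point $x$ one coordinate at a time. Given $x_1,\ldots,x_{\ell-1}$, let $s_\ell\in\{-1,1\}$ be the sign of the slope of $v\mapsto F(x_1,\ldots,x_{\ell-1},v,0,\ldots,0)$, with $s_\ell=1$ for a zero slope. Set $x_\ell=e_\ell$ if $s_\ell e_\ell>0$, and $x_\ell=0$ otherwise. No step decreases $F$, so $F(x)\ge0$.

Each $s_\ell$ depends only on $e_1,\ldots,e_{\ell-1}$, so the variables $s_\ell e_\ell$ are independent standard normal. Hence
\[
\|e-x\|^2=\sum_\ell(-s_\ell e_\ell)_+^2
\]
is chi-square with a Binomial$(L,1/2)$ number of degrees of freedom. Adding the two probabilities gives the stated bound for $J$. The bound is continuous in $q>0$, so Theorem~\ref{t1} transfers it to $\hat J$. \hfill$\blacksquare$

\section{Proof of Theorem 4}

The lower bound follows from Theorem~\ref{t2}(b), or from $\Delta_L\ge0$ if $p^*=1$. For the upper bound, fix $\Delta>(p+1)/2$ and put $q=\chi^2_{L,1-\alpha}-\Delta$. We show that $q$ is not a valid critical value when $L$ is large.

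\paragraph{Step 1: The design.}
Let $v_0,\ldots,v_p$ span $\R^p$ and sum to zero. Let $M\ge2$ be the largest integer with $m(p+1)M^{10}\le L$, and
\[
\mathcal S=\{0,\ M^{-10},\ 2M^{-10},\ \ldots,\ 1-M^{-2}\}\cup\{1\}.
\]
Put $\omega_1=M^{-1}$, and $\omega_s=M^{-9}$ for $s<1$. For each $j=0,\ldots,p$ and $s\in\mathcal S$, form a stratum of $m$ cells with $c_\ell=sv_j$. One of them, labeled $(j,s)$, has $d_\ell=\omega_sv_j$, and the others have $d_\ell=0$. Any remaining cells have $c_\ell=d_\ell=0$ and join a stratum with $s=0$.

Write $u_j=v_j't$. For $(\sigma,t)\ne0$, the design has the following property:
\begin{equation}\label{pole}
\text{if some cell has }\sigma=c_\ell't,\text{ then some cell has }\sigma=c_\ell't\text{ and }d_\ell't\ne0 .
\end{equation}
Indeed, suppose that $\sigma=su_j$. If $u_j\ne0$, take the cell $(j,s)$. Otherwise $\sigma=0$, so $u_i\ne0$ for some $i$, and we take $(i,0)$.

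In particular, \eqref{cell} has no solution with $\sigma=0$ and $t\ne0$. Setting $\sigma=1$, every point of $V$ has coordinates
\[
x_{js}=\frac{\omega_su_j}{1-su_j},
\]
with nonzero denominators, and is zero in the other cells.

\paragraph{Step 2: The reduction due to estimation.}
Consider the event that $\max_\ell|e_\ell|\le2\sqrt{\log L}$ and that, for each $j$, the partial sums of $e_{js}$, taken in increasing order of $s<1$, are at most $M^6$ in absolute value. By the Gaussian tail and maximal inequalities, its complement has probability at most $2/L+2(p+1)e^{-M^2/2}=O(1/L)$. On this event we bound $2e'x-\|x\|^2$ over $x\in V$.

Suppose first that every $u_j<1$. Then every $u_j>-p$, since the $u_j$ sum to zero. We have $x_{j1}\ge-1/M$, so
\[
2e_{j1}x_{j1}-x_{j1}^2\le(e_{j1})_+^2+2|e_{j1}|/M .
\]
For $s<1$, the sequence $x_{js}$ is monotone in $s$, has constant sign, and satisfies $|x_{js}|\le pM^{-7}$. Summation by parts gives $|\sum_{s<1}e_{js}x_{js}|\le2p/M$. Therefore
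\begin{equation}\label{gain}
2e'x-\|x\|^2\le W+\delta_L,\qquad W=\sum_{j=0}^p(e_{j1})_+^2,
\end{equation}
where $\delta_L=4(p+1)(p+\sqrt{\log L})/M\to0$.

Suppose next that some $u_j\ge1$. Then $1/u_j$ is within $M^{-10}$ of a point $s<1$ of $\mathcal S$, or within $M^{-2}$ of 1. Since $x_{js}=\omega_s/(1/u_j-s)$, we get $\|x\|_\infty\ge M$.

For any $i$ with $u_i\ne0$, set aside $s=1$ and the nearest grid point on each side of $1/u_i$. On each side, the remaining grid points are at distances at least $M^{-10},2M^{-10},\ldots$ from $1/u_i$. Hence
\[
\sum_s|x_{is}|\le3\|x\|_\infty+2M(1+\log L).
\]
It follows that $2e'x\le K\|x\|_\infty\log^{3/2}L$, with $K$ depending only on $p$. For large $L$ this is less than $\|x\|_\infty^2$, so \eqref{gain} holds again.

\paragraph{Step 3: The rejection probability.}
By Step 2, $P(J>q)\ge P(\|e\|^2-W>q+\delta_L)-O(1/L)$. Write $\|e\|^2=Q+W_0$, where $W_0=\sum_je_{j1}^2$. The variable $Q\sim\chi^2_{L-p-1}$ is independent of $(W,W_0)$. If $f_Q$ is its density, then
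\[
P(\|e\|^2-W>q+\delta_L)-\alpha=\E\int_{W-\Delta+\delta_L}^{0}f_Q(\chi^2_{L,1-\alpha}-W_0+v)\,dv .
\]
By the local limit theorem, $\sqrt Lf_Q$ is uniformly bounded, and $\sqrt Lf_Q(\chi^2_{L,1-\alpha}+v)$ converges to a constant $\lambda>0$, locally uniformly in $v$. Since $\E W=(p+1)/2$, dominated convergence shows that the right side equals
\[
L^{-1/2}\bigl[\lambda\{\Delta-(p+1)/2\}+o(1)\bigr].
\]
Hence $P(J>q)>\alpha$ for all large $L$.

\paragraph{Step 4: A data-generating process.}
Fix such an $L$, and let $\tau>0$. Let $Z_i$ be uniform on $\{1,\ldots,L\}$, with one cell for each value. Set $\theta_0=0$ and
\[
Y_i=U_i,\qquad X_i=c_{Z_i}U_i+(L/n)^{1/2}d_{Z_i}+\tau\varepsilon_i,
\]
where $(U_i,\varepsilon_i')'\sim\mathcal N(0,I_{1+p})$ is independent of $Z_i$. Assumptions A1 and A2($m$) hold. By the continuous mapping theorem,
\[
\hat J\to_dJ_\tau=\min_{\|(\sigma,t)\|=1}\sum_\ell
\frac{\{(\sigma-c_\ell't)e_\ell-d_\ell't-\tau\zeta_\ell't\}^2}{(\sigma-c_\ell't)^2+\tau^2\|t\|^2},
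\]
where the $\zeta_\ell$ are standard normal vectors, independent of each other and of $e$.

Let $\tau\to0$, and take any limit point $(\sigma,t)$ of the minimizers. If some $\sigma-c_\ell't$ vanished, \eqref{pole} would make one term diverge, contradicting $J_\tau\le\|e\|^2$. The sum therefore converges to $\|e-x\|^2$ for some $x\in V$, and $\liminf_{\tau\to0}J_\tau\ge J$. By Fatou's lemma, $P(J_\tau>q)>\alpha$ for some $\tau>0$. For this process $\liminf_nP(\hat J>q)>\alpha$, so $\Delta_L\le\Delta$. \hfill$\blacksquare$

\section{Proof of Theorem 5}

As in the proof of Theorem~\ref{t2}, assume that $\tr C_j=0$ and that $D$ has rank $p$. Put
\[
a=a_{p-1}>1,\qquad k=\lceil a\rceil,\qquad \rho^2=\frac{a^2}{4k}.
\]
Then $\sqrt{p-2}/8\le\rho^2\le k/4$, so it suffices to show that $\E J\le L-\rho^2$.

Suppose that, for some $(\sigma,t)\ne0$, the matrix $A=\sigma I-C(t)$ has a kernel of dimension at least $k$ and $Ax=Dt$ has a solution with $\|x\|\le\rho$. Then $V\supset x+\ker A$, and $\E J\le L-k+\rho^2\le L-\rho^2$. We assume from now on that this does not occur.

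\paragraph{Step 1: Antipodal pairs.}
Let $S=\{v\in V:\|v\|=\rho\}$ and
\[
\Lambda(x,X)=\frac1{\sqrt k}\Bigl(x,\ \sqrt{\frac{k-1}2}\,\frac X\rho\Bigr),\qquad\phi(v)=\Lambda(v,vv'),
\]
with the Frobenius norm on matrices. On $S$ we have $\|vv'-\tilde v\tilde v'\|_F^2\le2\rho^2\|v-\tilde v\|^2$, so $\phi$ is 1-Lipschitz.

For a unit vector $t$, choose the unique $\sigma$ for which $A\succ0$ and $\|x\|^2+\tr N=\rho^2$, where $x=A^{-1}Dt$ and $N=\epsilon^2A^{-2}$. Put $X=xx'+N$, and mark the same objects at $-t$ with tildes. Given a linear map $B$ into $\R^{p-1}$, F1 provides a $t_\epsilon$ at which $z=\Lambda(x-\tilde x,X-\tilde X)$ satisfies $Bz=0$.

Pass to a limit as $\epsilon\to0$. Then $Bz=0$, the matrices $A$, $\tilde A$, $N$ and $\tilde N$ are positive semidefinite, and
\[
Ax=Dt=-\tilde A\tilde x,\qquad AN=\tilde A\tilde N=0,\qquad A+\tilde A=(\sigma+\tilde\sigma)I .
\]
Here $\sigma+\tilde\sigma>0$, since otherwise $A=0$ and $Dt=0$.

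For a unit vector $u\in\ker A$, the line $\{x+su\}$ meets the sphere of radius $\rho$ at points of $S$ with $s_-\le0\le s_+$ and $s_-s_+=-\tr N$. The centered distribution on $\{s_-,s_+\}$ has variance $\tr N$. Mixing these distributions over the eigenvectors of $N$, with weights proportional to the eigenvalues, shows that $(x,X)$ is in the convex hull of $\{(v,vv'):v\in S\}$. If $N=0$, this is immediate. The same holds for $(\tilde x,\tilde X)$, so $z\in K-K$.

\paragraph{Step 2: Separation.}
In a common eigenbasis of $A$ and $\tilde A$, the equation $Ax=-\tilde A\tilde x$ shows that $x'\tilde x\le0$, $\tilde x\perp\ker A$ and $x\perp\ker\tilde A$. The two kernels are orthogonal, and each has dimension at most $k-1$.

The compression of $X-\tilde X$ to $\ker A$ has trace at least $\tr N$, and its compression to $\ker\tilde A$ has trace at most $-\tr\tilde N$. Hence $(k-1)\|X-\tilde X\|_F^2\ge(\tr N)^2+(\tr\tilde N)^2$, and
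\[
k\|z\|^2\ge\|x\|^2+\frac{(\rho^2-\|x\|^2)^2}{2\rho^2}+\|\tilde x\|^2+\frac{(\rho^2-\|\tilde x\|^2)^2}{2\rho^2}\ge\rho^2 .
\]
By Lemma~\ref{l2}, $w(S)\ge\rho a/(2\sqrt k)=\rho^2$. Therefore $\E J\le L-2w(S)+\rho^2\le L-\rho^2$. The claim about limit points follows from Theorem~\ref{t1}. \hfill$\blacksquare$

\end{document}
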